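# A Necessary and Sufficient LMI for Weighted Convergence Bounds of Proximal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which weighted sums of errors a deterministic first-order algorithm can bound, uniformly in the dimension, on composite problems $F=f+g$ with $f$ convex and $L_f$-smooth and $g$ convex. For convex $f$ the error is the objective gap. The initial term then includes a Bregman gap of $g$, which vanishes for $g\equiv0$ and can be removed at the cost of one iteration. For strongly convex $f$ the error is the squared distance to the solution. In both cases, and for arbitrary nonnegative weights, we prove that a bound is achievable if and only if a sequence of $2\times2$ Linear Matrix Inequalities (LMIs) is feasible. Every achievable bound is attained by an explicit algorithm with one gradient and one proximal evaluation per iteration. In particular, we obtain $\sum_{k\ge1}k\,(F(x_k)-F(x_*))\le 2L_f\|x_0-x_*\|^2$ and show that no deterministic algorithm has a smaller dimension-free constant.

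**Index Terms**—Composite Convex Optimization, Proximal Algorithms, Linear Matrix Inequalities, Dissipativity, Oracle Complexity.

## I. INTRODUCTION

Proximal algorithms minimize the sum of a smooth and a nonsmooth convex function, and their rates are usually proved with Lyapunov functions. Fazlyab, Ribeiro, Morari and Preciado [1] reduced the search for such functions to semidefinite programming. Their main theorem concerns a linear system in feedback with the generalized gradient mapping. It states that feasibility of an LMI implies

$$a_k\,(F(x_k)-F(x_*))\le V_0\quad\text{for all }k, \tag{1}$$

where $V_0$ is the initial value of the Lyapunov function. The condition is only sufficient, so it does not say which bounds are possible. Moreover, (1) charges the whole of $V_0$ to each iterate separately, although a single problem need not be worst-case at every iteration. This paper addresses both points.

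The LMI approach builds on integral quadratic constraints [2] and is closely related to dissipativity [3]. Later refinements decide exactly whether a given algorithm has a Lyapunov function of a prescribed quadratic form [4], [5]. Bounds over all algorithms have come from performance estimation [6]. For smooth problems, OGM is optimal for the final objective gap [7], [8], and ITEM for the final distance [9], [10]. Drori [11] treats the final gap under weighted *initial* conditions. For composite problems, a proximal version of OGM was proposed in [12] and analyzed in [13], while OptISTA [14] and Prox-ITEM [15] are exactly optimal for the final gap and the final distance, respectively. These optimality results concern one iterate at a time. Weighted sums of gaps have been bounded for variants of FISTA [16] in [17], [18], but to our knowledge without matching lower bounds.

We replace the left-hand side of (1) by a weighted sum along the trajectory, and give an LMI that is feasible exactly when some deterministic algorithm achieves the resulting bound (Theorem 1). For convex problems this yields a version of (1) with the largest possible coefficient and an additional running sum (Corollary 1). It also yields sharp constants (Section IV). For weights growing like $k$, the estimate in [17] has leading constant $4L_f$ at its best tuning. We attain $2L_f$ and prove that this is optimal.

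With a single nonzero weight, our constructions reduce to known ones. The algorithms generalize the proximal OGM [12] and Prox-ITEM [15], the Lyapunov function adapts those in [9], [15], and the lower bound adapts the constructions in [8], [10]. The contribution is the exact characterization for all weights.

**Notation and Preliminaries.** For $0\le m_f<L_f<\infty$, the class $\mathcal F(m_f,L_f)$ consists of the $m_f$-strongly convex functions on $\mathbb R^d$ with $L_f$-Lipschitz gradient. We put $\ell=L_f-m_f$ and $\mu=m_f/\ell$. If $f\in\mathcal F(m_f,L_f)$, then $f-\frac{m_f}2\|\cdot\|^2\in\mathcal F(0,\ell)$. Every $h\in\mathcal F(0,1)$ satisfies [19, Theorem 2.1.5]

$$h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\tfrac12\|\nabla h(x)-\nabla h(y)\|^2. \tag{2}$$

The proximal operator is $\Pi_{g,\alpha}(x)=\arg\min_y\{g(y)+\frac1{2\alpha}\|y-x\|^2\}$.

## II. PROXIMAL ALGORITHMS AND THEIR GUARANTEES

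Let $F=f+g$, where $f\in\mathcal F(m_f,L_f)$ and $g$ is closed, proper and convex, and let $x_*$ minimize $F$. Define

$$\Delta_k=F(x_k)-F(x_*),\qquad D_g(x)=g(x)-g(x_*)+\langle\nabla f(x_*),x-x_*\rangle .$$

Since $-\nabla f(x_*)\in\partial g(x_*)$ and $f$ is convex, we have $0\le D_g(x)\le F(x)-F(x_*)$. If $g\equiv0$, then $D_g\equiv0$.

### A. State-space Formulation

Our algorithms are linear systems $\xi_{k+1}=A_k\xi_k+B_ku_k$ with two outputs, a query point $y_k$ and a proximal center $v_k$. For a step $\gamma_k>0$, the feedback is

$$x_{k+1}=\Pi_{g,\gamma_k/\ell}\Big(v_k-\frac{\gamma_k}{\ell}\nabla f(y_k)\Big),\qquad u_k=\frac{v_k-x_{k+1}}{\gamma_k}. \tag{3}$$

When $v_k=y_k$, the vector $\ell u_k$ is the generalized gradient mapping used in [1]. In general, the optimality condition of the proximal step gives

$$\ell u_k=\nabla f(y_k)+s_{k+1},\qquad s_{k+1}\in\partial g(x_{k+1}). \tag{4}$$

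Our converse applies to a much larger class. A *deterministic first-order algorithm* knows $x_0$, $m_f$, $L_f$ and the whole function $g$. It evaluates $(f,\nabla f)$ at adaptively chosen points, and its output $x_k$ is an arbitrary function of these data and the first $k$ answers.

### B. Weighted Bounds

**Case (C).** Let $m_f=0$, $w_0\in\mathbb R$, and $w_k\ge0$ for $k\ge1$. For $x_0\in\operatorname{dom}g$, consider

$$\sum_{k=0}^N w_k\Delta_k\le\frac{L_f}{2}\|x_0-x_*\|^2+D_g(x_0)\quad\text{for all }N. \tag{5}$$

**Case (S).** Let $m_f>0$ and $r_k\ge0$ for $k\ge1$. For $x_0\in\mathbb R^d$, consider

$$\sum_{k=1}^N r_k\|x_k-x_*\|^2\le\|x_0-x_*\|^2\quad\text{for all }N. \tag{6}$$

We set $r\equiv0$ in case (C) and $w\equiv0$ in case (S). A bound is *achievable* if, in every dimension, some deterministic first-order algorithm satisfies it for all admissible $f,g,x_0,x_*$.

**Example 1 (Final iterate).** Taking $w_0\le0$, $w_n>0$ and all other weights zero gives a bound of the type (1) at $k=n$. The initial gap then appears on the right with coefficient $-w_0$.

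**Example 2 (Random stopping).** Suppose that the run stops at an independent random time $T$, with $\Pr(T=k)$ proportional to $w_k$. Then (5) bounds the expected gap at the stopping time.

## III. LMI-BASED CHARACTERIZATION

### A. The LMI

The unknown is a scalar sequence $\{a_k\}_{k\ge0}$. With $a_{-1}=0$, define the affine expressions

$$\lambda_k=a_k+w_k-(1+\mu)a_{k-1},\qquad p_k=1+2\mu(1+\mu)a_{k-1}-\sum_{j=1}^kr_j .$$

The LMI is

$$a_k\ge0,\qquad \begin{bmatrix}p_k&\lambda_k\\ \lambda_k&2a_k+w_k\end{bmatrix}\succeq0\qquad\text{for all }k\ge0. \tag{7}$$

Choosing each $a_k$ as large as possible leads to the recursion

$$\lambda_k=p_k+\sqrt{p_k^2+p_k\big(2(1+\mu)a_{k-1}-w_k\big)},\qquad a_k=\lambda_k+(1+\mu)a_{k-1}-w_k. \tag{8}$$

We say that (8) *breaks down* at the first index where $p_k$, the radicand, or $a_k$ is negative.

**Lemma 1.** The LMI (7) is feasible if and only if (8) never breaks down, and then (8) generates a solution. Suppose that there is no breakdown before index $k$.

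- In case (C), let $\theta_k=\frac12(1+\sqrt{1+4a_{k-1}})$. Breakdown occurs at $k$ exactly when $w_k>\theta_k^2$. If $w_k<\theta_k^2$, then $a_k>0$. If $w_k=\theta_k^2$, then $a_k=0$ and $\lambda_k=\theta_k$.
- In case (S), breakdown occurs at $k$ exactly when $p_k<0$.

Proofs not given in the text are in the Appendix. Along (8), put

$$c_k=a_k+w_k=\lambda_k+(1+\mu)a_{k-1},\qquad \sigma_k=a_k+c_k,\qquad \vartheta_k=\lambda_k/\sigma_k .$$

The recursion makes the matrix in (7) singular, so $p_k\sigma_k=\lambda_k^2$. In case (C), $\lambda_k\ge1$ and $\sigma_k=\lambda_k^2$. In case (S), $\lambda_k\ge2p_k\ge0$, $a_0=2$ and $a_k\ge a_{k-1}$. Hence in both cases $c_k$, $\sigma_k$ and $\vartheta_k+\mu$ are positive, and $c_k\ge a_{k-1}$. Substitution gives

$$p_k=\sigma_k\vartheta_k^2,\qquad p_{k+1}+r_{k+1}=p_k+2\mu\lambda_k+\mu^2\sigma_k=\sigma_k(\vartheta_k+\mu)^2. \tag{9}$$

### B. The Algorithm and Its Dissipation Inequalities

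Assume that (8) never breaks down. The state is $\xi_k=(y_k,z_k)$, with $y_0=z_0=x_0$ and

$$\begin{aligned}(\vartheta_k+\mu)z_{k+1}&=\vartheta_kz_k+\mu y_k-u_k,\\ c_{k+1}y_{k+1}&=a_k\big((1+\mu)y_k-u_k\big)+\lambda_{k+1}z_{k+1}.\end{aligned} \tag{10}$$

The input is given by (3), where

$$\begin{aligned}\text{(C):}&\quad v_k=\frac{a_ky_k+\lambda_{k+1}z_k}{c_{k+1}},&&\gamma_k=\frac{a_k+\lambda_k\lambda_{k+1}}{c_{k+1}},\\ \text{(S):}&\quad v_k=\frac{\vartheta_kz_k+\mu y_k}{\vartheta_k+\mu},&&\gamma_k=\frac1{\vartheta_k+\mu}.\end{aligned} \tag{11}$$

These choices give $x_k=y_k$ in case (C) and $x_k=z_k$ in case (S).

The algorithm commutes with translations and with a common rescaling of $f$, $g$, $m_f$ and $L_f$. In this subsection and in the proofs of its two statements, we therefore take $x_*=0$ and $\ell=1$. Define

$$\hat f(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle-\tfrac\mu2\|x\|^2,$$

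$$G_k=\nabla\hat f(y_k),\qquad\hat s_k=s_k+\nabla f(0),\qquad\hat u_k=G_k+\hat s_{k+1}=u_k-\mu y_k .$$

Then $\hat f\in\mathcal F(0,1)$, and $\psi_k=\hat f(y_k)-\frac12\|G_k\|^2$ is nonnegative by (2). Let

$$U_k=a_{k-1}\big(\psi_{k-1}+\tfrac12\|\hat s_k\|^2\big)+\tfrac{p_k}2\|z_k\|^2\ge0,$$

$$S_k=\sigma_k(\vartheta_k+\mu)\langle\hat s_{k+1},z_{k+1}\rangle+a_{k-1}\langle\hat s_k,\hat u_k\rangle .$$

Terms multiplied by $a_{-1}=0$ are omitted throughout. The smooth and nonsmooth components are dissipative with opposite supply rates.

**Lemma 2 (Smooth component).** For all $k\ge0$,

$$U_{k+1}-U_k+w_k\hat f(y_k)+\tfrac{r_{k+1}}2\|z_{k+1}\|^2\le-S_k .$$

**Proposition 1 (Nonsmooth component).** There are numbers $H_k\ge0$ such that, for all $k\ge0$:

- in case (C), $H_0=D_g(x_0)$ and $H_{k+1}-H_k+w_kD_g(x_k)\le S_k$;
- in case (S), $H_0=0$ and $H_{k+1}-H_k\le S_k$.

In case (C), $H_k$ is obtained by passing the values of $D_g$ through the inverse of the system (10). It acts as a time-varying multiplier of Zames–Falb type [20]. History-dependent multipliers for $g$ also appear in [13], [14].

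### C. Main Result

**Theorem 1 (Main Result).** Consider the bound (5) in case (C), or the bound (6) in case (S). The following are equivalent.

1. The bound is achievable.
2. The bound is achievable on the problems with $g\equiv0$.
3. The LMI (7) is feasible.

When these hold, the algorithm (3), (10), (11) satisfies the bound in every dimension. If (8) breaks down at index $n$ and $d\ge3n+2$, then every deterministic first-order algorithm violates the bound at $N=n$ on some problem with $g\equiv0$.

The theorem also gives a rate at every iteration.

**Corollary 1.** In case (C), let (7) be feasible. For $n\ge1$, let $\hat x_n$ be the point given by (3) and (11) at $k=n-1$, with $(\lambda_n,c_n)$ replaced by $(\theta_n,\theta_n^2)$. This takes one more proximal evaluation and no more gradients. Then, for all $n\ge1$,

$$\theta_n^2\big(F(\hat x_n)-F(x_*)\big)+\sum_{k<n}w_k\Delta_k\le\frac{L_f}2\|x_0-x_*\|^2+D_g(x_0). \tag{12}$$

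Given $w_0,\dots,w_{n-1}$, no coefficient larger than $\theta_n^2$ is achievable.

*Proof.* By Lemma 1, the weights $(w_0,\dots,w_{n-1},\theta_n^2,0,0,\dots)$ are feasible. Their algorithm produces $x_0,\dots,x_{n-1},\hat x_n$. A larger $n$th weight causes breakdown at $n$. ∎

In particular, suppose that [1, Theorem 1], or any other argument, gives a dimension-free bound $b_n\Delta_n\le b_0\Delta_0+\frac{L_f}2\|x_0-x_*\|^2$ for a deterministic first-order algorithm on convex problems. Then $b_n\le\theta_n^2$, where $\theta_n$ is computed from the weights $(-b_0,0,0,\dots)$. For $b_0=0$, $\theta_n^2$ is the OGM coefficient [7], which is more than twice the coefficient obtained for the accelerated method in [1].

The term $D_g(x_0)$ costs at most one iteration.

**Corollary 2.** In case (C), let (7) be feasible. Starting from any $x_0\in\mathbb R^d$, compute $x_1=\Pi_{g,1/L_f}(x_0-\nabla f(x_0)/L_f)$ and run the algorithm from $x_1$. With outputs indexed by the total number of gradient evaluations,

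$$\sum_{k=0}^Nw_k\Delta_{k+1}\le\frac{L_f}2\|x_0-x_*\|^2\quad\text{for all }N.$$

*Proof.* By [16, Lemma 2.3], $\Delta_1+\frac{L_f}2\|x_1-x_*\|^2\le\frac{L_f}2\|x_0-x_*\|^2$. Now apply Theorem 1 and $D_g(x_1)\le\Delta_1$. ∎

## IV. SYMBOLIC CONVERGENCE BOUNDS

### A. Convex Problems

Let $W_k=\sum_{j\le k}w_j$ and $\Lambda_k=\sum_{j\le k}\lambda_j=a_k+W_k$, with $W_{-1}=\Lambda_{-1}=0$. In case (C), the LMI (7) reads

$$\Lambda_k\ge W_k,\qquad\lambda_k^2\le2\Lambda_k-W_k-W_{k-1}. \tag{13}$$

Let $t_{-1}=0$ and $t_k=\frac12(1+\sqrt{1+4t_{k-1}^2})$. Then $t_k^2=t_{k-1}^2+t_k$ and $(k+2)/2\le t_k\le k+1$ for $k\ge0$. The next criterion is analogous to Muckenhoupt's condition for weighted Hardy inequalities [21].

**Corollary 3 (Growth of the weights).** Let $w_k\ge0$ for all $k$. The bound (5) is achievable if $W_k\le t_k^2/2$ for all $k$, and only if $W_k\le2t_k^2$ for all $k$. Hence some positive multiple of $w$ is achievable exactly when $W_k=O(k^2)$.

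*Proof.* For sufficiency, take $\lambda_k=t_k$ and $\Lambda_k=t_k^2$ in (13). For necessity, suppose inductively that $\Lambda_{k-1}\le2t_{k-1}^2$. Then (13) gives $\lambda_k^2\le2\lambda_k+4t_{k-1}^2$. Thus $\lambda_k\le2t_k$ and $W_k\le\Lambda_k\le2t_k^2$. ∎

**Corollary 4 (Linear weights).** With $w_k=t_k/2$, the algorithm of Corollary 2 satisfies

$$\sum_{k\ge1}(k+1)\Delta_k\le2L_f\|x_0-x_*\|^2 .$$

For $C<2$ and any $k_0$, the bound $\sum_{k\ge k_0}k\Delta_k\le CL_f\|x_0-x_*\|^2$ is not achievable, even for $g\equiv0$.

*Proof.* The first claim follows from Corollaries 2 and 3, because $W_k=t_k^2/2$ and $w_{k-1}\ge(k+1)/4$.

For the second claim we may assume $C>0$. If the bound is achievable, then (13) is feasible for $w_k=bk$ when $k\ge k_0$ and $w_k=0$ otherwise, where $b=1/(2C)$. Let $M=\limsup_k\Lambda_k/k^2\ge0$, which is finite by the preceding proof. By (13), $\limsup_k\lambda_k^2/k^2\le2M-b$. Summing the $\lambda_k$ gives $2M\le\sqrt{2M-b}$. Hence $b\le2M-4M^2\le1/4$, that is, $C\ge2$. ∎

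**Corollary 5 (Total suboptimality).** The smallest constant $C$ for which

$$\sum_{k\ge1}\Delta_k\le C\big(L_f\|x_0-x_*\|^2+2D_g(x_0)\big)$$

is achievable is $C=1/(1+\sqrt{17})$. The constant is the same on the problems with $g\equiv0$.

*Proof.* Take $w_0=0$ and $w_k=w=1/(2C)$ for $k\ge1$. For $w=(1+\sqrt{17})/2$ we have $w^2=w+4$, so $a_k\equiv2$ solves (7).

For larger $w$, the recursion gives $a_0=2$ and $a_k-a_{k-1}=1-w+\sqrt{1+2a_{k-1}-w}$. As long as $a_{k-1}\le2$ and the radicand is nonnegative, this increment is at most $1-w+\sqrt{5-w}$, a negative constant. The recursion therefore breaks down. ∎

### B. Strongly Convex Problems

For a single weight $r_n$, Lemma 1 gives the threshold $1+2\mu(1+\mu)a_{n-1}$, which is the ITEM and Prox-ITEM constant [9], [15]. The LMI also has closed-form solutions with geometric weights.

**Corollary 6.** Let $m_f>0$ and $1+\mu<\tau<(1-\sqrt{m_f/L_f})^{-2}$. Put $K=4\mu(1+\mu)-(\tau-1-\mu)^2/\tau$, which is positive in this range. Then

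$$(1+K)\|x_1-x_*\|^2+K(\tau-1)\sum_{k\ge2}\tau^{k-2}\|x_k-x_*\|^2\le\|x_0-x_*\|^2$$

is achievable. It ceases to be achievable if any one weight is increased.

*Proof.* Take $a_k=2\tau^k$. For $k\ge1$ we get $p_k=\tau^{k-2}(\tau-1-\mu)^2$ and $\lambda_k=2\tau^{k-1}(\tau-1-\mu)$. Hence (7) holds. For $k\ge1$ its matrix annihilates $(1,-\vartheta)^\top$, where $\vartheta=(\tau-1-\mu)/(2\tau)\in(0,\frac12)$.

Suppose that $\{a_k'\}$ solves (7) for weights $r'\ge r$ with $r'\ne r$. Let $\delta_k=a_k-a_k'$ and $E_k=\sum_{j\le k}(r_j'-r_j)$. The LMI at $k=0$ gives $\delta_0\ge0$. Testing it with $(1,-\vartheta)^\top$ for $k\ge1$ gives

$$\vartheta(1-\vartheta)\delta_k\ge(1+\mu)(\mu+\vartheta)\delta_{k-1}+E_k/2 .$$

The condition $K>0$ is equivalent to $(1+\mu)(\mu+\vartheta)>\tau\vartheta(1-\vartheta)$. So $\delta_k$ becomes positive and then grows at a geometric rate larger than $\tau$. This contradicts $\delta_k\le a_k=2\tau^k$. ∎

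## V. CONCLUSIONS

A sequence of $2\times2$ LMIs decides which dimension-free bounds of the forms (5) and (6) deterministic first-order algorithms can achieve, and its largest solution defines an algorithm that achieves them. The theorem characterizes what some algorithm can do, and it is not an exact test for a prescribed algorithm. For composite bounds without the term $D_g(x_0)$, the LMI is necessary, and it is sufficient after a delay of one iteration. We have not characterized weighted objective gaps for $m_f>0$, nor treated randomized algorithms.

## APPENDIX

### A. Proof of Lemma 1

Since $2a_k+w_k=2\lambda_k+2(1+\mu)a_{k-1}-w_k$, the LMI implies $p_k\ge0$ and

$$(\lambda_k-p_k)^2\le p_k^2+p_k\big(2(1+\mu)a_{k-1}-w_k\big).$$

In both cases, $p_k$, the radicand and the value of $a_k$ in (8) are nondecreasing in $a_{k-1}$ wherever $a_{k-1}$, $p_k$ and the radicand are nonnegative. By induction, if $\{a_k'\}$ is feasible, then (8) is well defined and $a_k\ge a_k'\ge0$. Conversely, if there is no breakdown, (8) gives matrices with nonnegative diagonal and zero determinant.

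In case (C), $\theta_k^2=\theta_k+a_{k-1}$, and (8) becomes

$$\lambda_k=1+\sqrt{(\theta_k-1)^2+\theta_k^2-w_k},\qquad a_k=(\lambda_k^2-\lambda_k)-(\theta_k^2-\theta_k).$$

The claims follow because $\lambda\mapsto\lambda^2-\lambda$ is strictly increasing on $[1,\infty)$. In case (S), $p_k\ge0$ makes both the radicand and $a_k$ nonnegative. ∎

### B. Proof of Lemma 2

Put $q_k=y_k-G_k$. Applying (2) to $\hat f$ with $y=y_k$, and with $x=y_{k-1}$ or $x=0$, gives

$$\psi_k\le\psi_{k-1}+\langle G_k,q_k-q_{k-1}\rangle,\qquad\psi_k\le\langle G_k,q_k\rangle .$$

Combine these with the nonnegative weights $a_{k-1}$ and $c_k-a_{k-1}$:

$$c_k\psi_k-a_{k-1}\psi_{k-1}\le\langle G_k,c_kq_k-a_{k-1}q_{k-1}\rangle .$$

By (10), $c_ky_k=a_{k-1}(q_{k-1}-\hat s_k)+\lambda_kz_k$. This also holds for $k=0$, since $c_0=\lambda_0$. Substituting, and adding $\frac{w_k}2\|G_k\|^2$ to both sides, we get

$$a_k\psi_k-a_{k-1}\psi_{k-1}+w_k\hat f(y_k)\le\lambda_k\langle G_k,z_k\rangle-\tfrac{\sigma_k}2\|G_k\|^2-a_{k-1}\langle G_k,\hat s_k\rangle. \tag{14}$$

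The first two terms on the right sum to $\frac{\sigma_k}2(\vartheta_k^2\|z_k\|^2-\|\vartheta_kz_k-G_k\|^2)$. By (10), $\vartheta_kz_k-G_k=(\vartheta_k+\mu)z_{k+1}+\hat s_{k+1}$. By (9), their sum therefore equals

$$\tfrac{p_k}2\|z_k\|^2-\tfrac{p_{k+1}+r_{k+1}}2\|z_{k+1}\|^2-\sigma_k(\vartheta_k+\mu)\langle\hat s_{k+1},z_{k+1}\rangle-\tfrac{\sigma_k}2\|\hat s_{k+1}\|^2 .$$

Since $G_k=\hat u_k-\hat s_{k+1}$, the last term of (14) is at most

$$-a_{k-1}\langle\hat s_k,\hat u_k\rangle+\tfrac{a_{k-1}}2\big(\|\hat s_k\|^2+\|\hat s_{k+1}\|^2\big).$$

The lemma follows from $\sigma_k=a_k+c_k\ge a_k+a_{k-1}$. ∎

### C. Proof of Proposition 1

For $k\ge1$ we have $\hat s_k\in\partial D_g(x_k)$. With $I_k=\langle\hat s_k,x_k\rangle-D_g(x_k)$, this means

$$\langle\hat s_k,x\rangle\le D_g(x)+I_k\quad\text{for all }x. \tag{15}$$

Taking $x=0$ shows that $I_k\ge0$.

**Case (S).** Let $H_0=0$ and $H_k=\mu a_{k-1}I_k$. By (10), $-\hat u_k=(\vartheta_k+\mu)z_{k+1}-\vartheta_kz_k$. For $k\ge1$, (15) and $\langle\hat s_k,z_k\rangle\ge I_k$ give

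$$-\langle\hat s_k,\hat u_k\rangle\le(\vartheta_k+\mu)D_g(z_{k+1})+\mu I_k .$$

Since $\sigma_k=2a_k\ge a_{k-1}$, we obtain for all $k\ge0$

$$S_k\ge2a_k(\vartheta_k+\mu)I_{k+1}+(2a_k-a_{k-1})(\vartheta_k+\mu)D_g(z_{k+1})-H_k\ge H_{k+1}-H_k .$$

**Case (C).** Define the *response* $(\zeta_j,\eta_j)_{j\ge0}$ of a real sequence $(\delta_j)_{j\ge0}$ by

$$\zeta_0=\delta_0,\qquad\zeta_{j+1}=\zeta_j-\lambda_j\eta_j,\qquad c_{j+1}\delta_{j+1}=a_j(\delta_j-\eta_j)+\lambda_{j+1}\zeta_{j+1}. \tag{16}$$

The response exists, is unique and is linear in $\delta$, because these equations determine $\eta_j$ through

$$(a_j+\lambda_j\lambda_{j+1})\eta_j=a_j\delta_j+\lambda_{j+1}\zeta_j-c_{j+1}\delta_{j+1}. \tag{17}$$

The response of $\delta\equiv1$ is $(1,0)$. By (10), the response of $\langle s,y_j\rangle$ is $(\langle s,z_j\rangle,\langle s,u_j\rangle)$ for any vector $s$.

We claim that

$$\delta_j\ge0\text{ for all }j\quad\Longrightarrow\quad\lambda_j\zeta_j\le c_j\delta_j\text{ for all }j. \tag{18}$$

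Equality holds at $j=0$. If the inequality holds at $j$, then $\zeta_j\le\lambda_j\delta_j$, since $c_j\le\sigma_j=\lambda_j^2$. Eliminating $\eta_j$ from (16) gives

$$\Big(\lambda_{j+1}+\frac{a_j}{\lambda_j}\Big)\zeta_{j+1}=c_{j+1}\delta_{j+1}-\frac{a_j}{\lambda_j}(\lambda_j\delta_j-\zeta_j)\le c_{j+1}\delta_{j+1}.$$

This proves the inequality at $j+1$ when $\zeta_{j+1}\ge0$, and it is trivial otherwise. By (18) and (17), a nonnegative sequence with $\delta_k=0$ has $\zeta_k\le0$ and $\eta_k\le0$.

From now on, let $(\zeta,\eta)$ be the response of $h_j=D_g(y_j)$. Fix $k\ge1$. By (15), the sequence $j\mapsto h_j-\langle\hat s_k,y_j\rangle+I_k$ is nonnegative and vanishes at $j=k$. Linearity then gives

$$\langle\hat s_k,z_k\rangle\ge\zeta_k+I_k\ge\zeta_k,\qquad\langle\hat s_k,u_k\rangle\ge\eta_k .$$

Therefore $S_k\ge\lambda_k\zeta_{k+1}+a_{k-1}\eta_k$ for all $k\ge0$.

Define $H_k=c_kh_k-(\lambda_k-1)\zeta_k$. Then $H_0=h_0$, and (18) gives $H_k\ge c_kh_k/\lambda_k\ge0$. By (16), $H_{k+1}=a_k(h_k-\eta_k)+\zeta_{k+1}$. Using $\zeta_k=\zeta_{k+1}+\lambda_k\eta_k$ and $\lambda_k^2=\lambda_k+a_{k-1}+a_k$, we conclude that

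$$H_{k+1}-H_k+w_kh_k=-a_k\eta_k+\zeta_{k+1}+(\lambda_k-1)\zeta_k=\lambda_k\zeta_{k+1}+a_{k-1}\eta_k\le S_k .\qquad∎$$

### D. Proof of Theorem 1

We take $\ell=1$. Clearly 1) implies 2).

**3) implies 1).** Translate so that $x_*=0$, and let $V_k=U_k+H_k\ge0$. In case (C), $\Delta_k=\hat f(x_k)+D_g(x_k)$, so Lemma 2 and Proposition 1 give

$$V_{k+1}+w_k\Delta_k\le V_k,\qquad V_0=\tfrac12\|x_0\|^2+D_g(x_0).$$

In case (S), they give

$$V_{k+1}+\tfrac{r_{k+1}}2\|x_{k+1}\|^2\le V_k,\qquad V_0=\tfrac12\|x_0\|^2 .$$

Summation proves (5) and (6).

**2) implies 3).** By Lemma 1, it suffices to prove the last assertion of the theorem. Suppose that (8) breaks down at $n$, and take $x_0=0$ and $g\equiv0$.

*Step 1: Lowering the weights.* Multiply the positive weights of index below $n$ by $1-\varepsilon$. This does not decrease any $a_k$ or $p_k$. By Lemma 1 and the formula for $p_k$, for all $k<n$ we now have $a_k>0$ in case (C) and $p_k>0$ in case (S). For small $\varepsilon>0$, the breakdown at $n$ persists by continuity.

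Next, strictly lower the $n$th weight so that $w_n=\theta_n^2$ in case (C), or $p_n=0$ in case (S). In the latter case the new $r_n$ is positive by (9). All quantities below refer to these lowered weights. They satisfy:

- $0<\vartheta_k<1$ for $k<n$, and $0\le\vartheta_n\le1$;
- $a_n=0$ in case (C), and $\vartheta_n=0$ in case (S).

*Step 2: The hard function.* Define positive numbers $\omega_0=1,\omega_1,\dots,\omega_n$ by

$$(1+\mu)(\vartheta_{k+1}+\mu)\,\omega_{k+1}^2=\vartheta_k(1-\vartheta_k)\,\omega_k^2. \tag{19}$$

For orthonormal vectors $e_0,\dots,e_n$, let

$$x_*=\sum_{j=0}^n\omega_je_j,\qquad b_k=-\vartheta_k\omega_ke_k+\mu\sum_{j=k+1}^n\omega_je_j\quad(k\le n),\qquad b_{n+1}=0 .$$

With $\mathcal K_k=\operatorname{conv}\{b_0,\dots,b_k\}$, define

$$\hat f(x)=\max_{b\in\mathcal K_{n+1}}\Big\{\langle b,x-x_*\rangle-\tfrac12\|b\|^2\Big\},\qquad f(x)=\hat f(x)+\tfrac\mu2\|x-x_*\|^2 .$$

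The gradient $\nabla\hat f(x)$ is the projection of $x-x_*$ onto $\mathcal K_{n+1}$, so $f\in\mathcal F(\mu,1+\mu)$. Also $f\ge0=f(x_*)$.

*Step 3: Each query reveals one direction.* Let $k\le n$, and suppose that $\langle x,e_j\rangle=0$ for all $j\ge k$. We show that $\nabla\hat f(x)\in\mathcal K_k$.

Let $b$ be the projection of $x-x_*$ onto $\mathcal K_k$, and let $v=x-x_*-b$. Then $\langle v,e_i\rangle\le-(1-\vartheta_i)\omega_i$ for $i\ge k$, and $\langle v,e_i\rangle=-(1+\mu)\omega_i$ for $i>k$. For $k\le i<n$,

$$b_{i+1}-b_i=\vartheta_i\omega_ie_i-(\vartheta_{i+1}+\mu)\omega_{i+1}e_{i+1},$$

so (19) gives $\langle v,b_{i+1}-b_i\rangle\le0$. The same holds for $i=n$, where $b_{n+1}-b_n=\vartheta_n\omega_ne_n$. By the choice of $b$, we have $\langle v,b_i-b\rangle\le0$ for $i\le k$, and hence for all $i$. Thus $b$ is also the projection onto $\mathcal K_{n+1}$.

It follows that $\nabla f(x)-\mu x=b-\mu x_*$ lies in the span of $e_0,\dots,e_k$. Its coefficients, and the value $f(x)-\frac\mu2\|x\|^2$, depend only on the numbers $\langle x,e_j\rangle$ with $j<k$.

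*Step 4: Choosing the directions.* We use a resisting oracle [22]. Once the queries $y_0,\dots,y_{k-1}$ have been answered, the algorithm determines its output $x_k$ and its next query $y_k$. Choose a unit vector $e_k$ orthogonal to

$$e_0,\dots,e_{k-1},\qquad y_0,\dots,y_k,\qquad x_1,\dots,x_k .$$

This is possible for every $k\le n$ because $d\ge3n+2$. By Step 3, the answer at $y_k$ does not depend on the later choices. We obtain a single function $f$ on which the outputs satisfy $\langle x_k,e_j\rangle=0$ whenever $k\le j\le n$.

*Step 5: Summing the errors.* Put $R_k=\sum_{j=k}^n\omega_j^2$, with $R_{n+1}=0$, and

$$\chi_k=-\langle b_k,x_*\rangle=\vartheta_k\omega_k^2-\mu R_{k+1},\qquad N_k=\|b_k\|^2=\vartheta_k^2\omega_k^2+\mu^2R_{k+1}.$$

Step 4 gives

$$\|x_k-x_*\|^2\ge R_k,\qquad\hat f(x_k)\ge\chi_k-N_k/2. \tag{20}$$

Both are equalities at $k=0$, the second because $\mathcal K_0=\{b_0\}$. By (19), $\chi_k-N_k=(1+\mu)\chi_{k+1}$ for $k<n$. Hence, for $0\le k\le n$,

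$$\begin{aligned}a_k(\chi_k-N_k)-a_{k-1}(\chi_{k-1}-N_{k-1})+w_k(\chi_k-N_k/2)&=\lambda_k\chi_k-\tfrac{\sigma_k}2N_k\\&=\tfrac{\sigma_k}2\big(\vartheta_k^2R_k-(\vartheta_k+\mu)^2R_{k+1}\big).\end{aligned}$$

By Step 1, $a_n(\chi_n-N_n)=a_n\vartheta_n(1-\vartheta_n)\omega_n^2=0$. Summing over $k$ and using (9), we obtain

$$\sum_{k=0}^nw_k(\chi_k-N_k/2)+\tfrac12\sum_{k=1}^nr_kR_k=\tfrac12R_0=\tfrac12\|x_0-x_*\|^2 .$$

By (20), with the lowered weights, the left-hand side of (5) or (6) at $N=n$ is at least its right-hand side. This includes the case $w_0<0$, since (20) is exact at $k=0$.

All errors are nonnegative, and the $n$th error is positive. Indeed, $\chi_n-N_n/2=\vartheta_n(1-\vartheta_n/2)\omega_n^2>0$ in case (C), where $\vartheta_n=1/\theta_n$, and $R_n>0$ in case (S). Restoring the original weights therefore violates the bound strictly. ∎
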